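# A Short Proof that Unlabeled Data Provably Helps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Darnstädt, Simon and Szörényi showed that unlabeled examples can reduce the number of labels needed for PAC-learning by an unbounded factor, with no assumption linking the target to the domain distribution. Their example is the class of non-negated boolean literals under a certain family of product distributions. We give a short, self-contained proof of this separation for the same classes and distributions, every accuracy $\varepsilon<1/2$ and every confidence $\delta<1$. The upper bound is a union bound for the learner that returns the consistent concept containing the most unlabeled examples. The lower bound consists of the Cauchy–Schwarz inequality and a change of measure. For fixed $\varepsilon,\delta$, it shows that a fully supervised learner needs $(1-o(1))\log n/\log\log n$ labels on $n$ variables.

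We also shorten the proof of their complementary upper bound on the gap. That bound concerns finite classes, and well-behaved classes of finite VC-dimension containing both constant functions. It requires $\delta\le\delta_0$ for a fixed $\delta_0<1/2$ and allows the supervised learner twice the error.

**Keywords and phrases** PAC-learning, semi-supervised learning, label complexity

## 1 Introduction

A learning task in Valiant's PAC model [16] has two hidden components:

- a target concept $c:X\to\{0,1\}$, taken from a known class $C$;
- a distribution $P$ on $X$, from which samples are drawn independently.

With probability greater than $1-\delta$, the learner must produce a hypothesis whose error under $P$ is less than $\varepsilon$. A fully supervised learner sees only samples labeled by $c$. A semi-supervised learner may also draw unlabeled samples, which are not charged to its label complexity.

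Unlabeled samples can save many labels when the target is assumed to be compatible with the distribution [1]. Without such an assumption, even complete knowledge of $P$ saves only a constant factor for some basic classes on the real line [2], and for most tasks over a finite class [7]. Darnstädt, Simon and Szörényi [8] proved that the saving can nevertheless be unbounded. Their theorem is the obstacle that motivates recent work on relaxed forms of instance-optimal learning [10]. The closest results, and their proofs, are as follows:

- The construction in [8] adapts an example of Dudley, Kulkarni, Richardson and Zeitouni [9], whose argument concerns proper learners. The lower bound in [8] analyzes the Bayes decision by means of the Borel–Cantelli Lemma, the Lindeberg–Feller Theorem and the unimodality of Bernoulli sums. The upper bound invokes the covering theorems of [1, 3].
- Golovnev, Pál and Szörényi [12] prove an $\Omega(\log n)$ gap for literals over $n$ variables, under distributions in which all coordinates but one have a common bias $p$. They compute the posterior of a test label and apply Hoeffding's inequality twice. Their lower bound has accuracy and confidence $1/16$, and their upper bound is stated for accuracy $4p$.
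- Hopkins, Kane, Lovett and Mahajan [13] give a related unlearnable example with uniformly bounded covering numbers, over the domain $\{0,1,2\}^{\mathbb N}$.

The proof given here uses no posterior distribution, limit theorem or covering theorem. Its lower bound rests on two observations. First, one hypothesis can be accurate for only a few of the tasks. Second, the samples of all tasks are dominated by one common distribution, so a few samples cannot steer the learner toward the right hypothesis.

### Main Results

We keep the notation and theorem numbers of [8]. The quantity $m^A_{C,P}(\varepsilon,\delta)$ is the least number of labeled samples with which algorithm $A$, not knowing $P$, meets the $(\varepsilon,\delta)$-criterion under $P$ for every target in $C$. The quantity $m_{C,P}(\varepsilon,\delta)$ is the corresponding number for the best learner that knows $P$.

The separation consists of Theorems 2 and 3, and it is our main subject. Theorem 1 is the complementary bound on the gap for a fixed class.

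▶ **Theorem 1.** *Fix $\delta_0<1/2$, and let $0<\varepsilon\le1/2$ and $0<\delta\le\delta_0$. The following bounds hold for every distribution $P$, with constants depending only on $\delta_0$.*

1. *If $2\le|C|<\infty$, any algorithm $A$ that returns a consistent member of $C$ satisfies $m^A_{C,P}(2\varepsilon,\delta)=O(\ln|C|)\cdot m_{C,P}(\varepsilon,\delta)$.*
2. *If $C$ is well-behaved, contains both constant functions and has finite VC-dimension $d$, then some fully supervised algorithm $A$, independent of $P$, satisfies $m^A_{C,P}(2\varepsilon,\delta)=O(d\log(1/\varepsilon))\cdot m_{C,P}(\varepsilon,\delta)$.*

▶ **Theorem 2.** *There are a class $C_*$ over $\{0,1\}^*$ and a family $\mathcal P_*$ of distributions with two properties.*

1. *One semi-supervised algorithm $A$ satisfies, for all $P\in\mathcal P_*$ and $\varepsilon,\delta\in(0,1)$,*
$$m^A_{C_*,P}(\varepsilon,\delta)\le\left\lceil\frac{3}{\varepsilon^2}+\frac{\ln(2/\delta)}{\varepsilon}\right\rceil. \tag{1}$$
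*This bound also holds for $m_{C_*,P}(\varepsilon,\delta)$.*
2. *If $A$ is fully supervised, $0<\varepsilon<1/2$ and $0<\delta<1$, then $\sup_{P\in\mathcal P_*}m^A_{C_*,P}(\varepsilon,\delta)=\infty$.*

▶ **Theorem 3.** *There are classes $C_n$ over $\{0,1\}^n$ with $\mathrm{VCdim}(C_n)\to\infty$, and families $\mathcal P_n$ of distributions, with two properties.*

1. *One semi-supervised algorithm $A$ PAC-learns every $C_n$ under every unknown distribution. For $P\in\mathcal P_n$, both $m^A_{C_n,P}(\varepsilon,\delta)$ and $m_{C_n,P}(\varepsilon,\delta)$ are at most the right-hand side of (1).*
2. *If $A$ is fully supervised, $0<\varepsilon<1/2$, $0<\delta<1$ and $n\ge2$, then*
$$\max_{P\in\mathcal P_n}m^A_{C_n,P}(\varepsilon,\delta)\ge\left\lfloor\frac{\log\big((1-2\varepsilon)^2(1-\delta)(n-1)\big)}{\log\big(2\log(n+3)\big)}\right\rfloor. \tag{2}$$
*In particular, the supremum over all $n$ and $P\in\mathcal P_n$ is infinite.*

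We add some comments on the statements and on the origin of the ideas:

- The classes and distributions in Theorems 2 and 3 are those of [8]. The lower bounds cover improper and randomized learners, and no rate such as (2) is given in [8].
- As in [8], the semi-supervised learner draws $O(\log(n/\delta)/\varepsilon)$ unlabeled samples on strings of length $n\ge2$. In Theorem 2 it reads $n$ from its first sample.
- Both steps of our lower bound have classical sources. Using orthogonality to bound the number of targets correlated with one function is the standard argument for statistical query lower bounds [5, 15], and a version with a reference distribution appears in [11]. Running a learner on all $2^m$ labelings goes back to Benedek and Itai [3]. For one fixed distribution, such counting is combined with a bound on the number of targets per hypothesis in, for example, [4]. Our contribution is to apply this combination to the varying distributions of [8], by a change of measure.
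- Using unlabeled data to choose among consistent hypotheses is also an established idea [1, 14], and the distinction between heavy and light literals occurs in [8]. The selection rule below makes it unnecessary to construct a cover.
- In the proof of Theorem 1, the two-point argument and the switch to a majority vote come from [8]. We remove the case analysis for finite classes and reduce it from five cases to two otherwise. The restriction $\delta\le\delta_0$ is not stated in [8], but its proof needs it for the estimate $\log(1/(2\delta))=\Omega(\log(1/\delta))$. Section 4 shows that some restriction on $\delta$ is necessary.

## 2 Definitions, Notations and Facts

We write $\log$ for the binary logarithm and $\oplus$ for symmetric difference. A function $h:X\to\{0,1\}$ is identified with the set $h^{-1}(1)$.

### 2.1 Prerequisites from Probability Theory

For a distribution $Q$ on a finite set, let $\langle f,g\rangle=\mathbb E_Q[fg]$ and $\|f\|^2=\langle f,f\rangle$. We use the Cauchy–Schwarz inequality $\langle f,g\rangle\le\|f\|\,\|g\|$, and Markov's inequality in the form $\Pr[Z\ge0]\le\mathbb E[2^Z]$.

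### 2.2 Prerequisites from Learning Theory

A *task* is a pair $(c,P)$. A hypothesis $h$ is *$\varepsilon$-accurate* for it if $P(h\oplus c)<\varepsilon$. A learner *succeeds* if it returns such a hypothesis, and it meets the *$(\varepsilon,\delta)$-criterion* if it succeeds with probability greater than $1-\delta$. Learners know $C,\varepsilon,\delta$, may be randomized, and may return hypotheses outside $C$. A hypothesis is *consistent* if it agrees with all given labels.

The VC-dimension of $C$ is the supremum of the sizes of finite sets on which $C$ realizes all labelings. "Well-behaved" refers to the measurability condition of [6], which holds automatically over countable domains. The next result is needed only for the second part of Theorem 1.

▶ **Lemma 4** ([6]). *There is an absolute constant $a$ with the following property. Let $C$ be well-behaved of VC-dimension $1\le d<\infty$, and let $0<\eta\le1$ and $0<\delta<1/2$. For every target in $C$ and every distribution, given at least*
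$$S(\eta)=a\cdot\frac{d\log(2/\eta)+\log(1/\delta)}{\eta}$$
*labeled samples, all consistent members of $C$ are $\eta$-accurate with probability greater than $1-\delta$.*

## 3 Learning With and Without Unlabeled Samples

Section 3.1 proves Theorem 1. Section 3.2 proves the separation and can be read independently.

### 3.1 Proof of Theorem 1

Call $c,c'\in C$ *far apart* if $P(c\oplus c')\ge2\varepsilon$. Fix an integer $r\ge1$ with $(2\delta_0)^{r-1}\le1/2$, so that $(2\delta)^r\le\delta$. Put $m=r\cdot m_{C,P}(\varepsilon,\delta)$, which we may assume to be finite.

▶ **Lemma 5.** *If $c$ and $c'$ are far apart, then $(1-P(c\oplus c'))^m\le\delta$.*

**Proof.** Run an optimal learner that knows $P$ on the targets $c$ and $c'$, using the same $m/r$ sample points and the same random bits. If no point lies in $c\oplus c'$, the two runs coincide. At least one then fails, since no hypothesis is $\varepsilon$-accurate for both targets. Hence $(1-P(c\oplus c'))^{m/r}\le2\delta$. Raise this inequality to the power $r$. ◀

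**Finite classes.** Take $km$ samples, where $k=\lceil\log|C|\rceil+1$. By Lemma 5, each concept far from the target is consistent with probability at most $\delta^k\le\delta/|C|$. There are fewer than $|C|$ such concepts, so a union bound proves the first part.

**Classes of finite VC-dimension.** Given at least $S(15/16)$ samples, $A$ returns a consistent member of $C$. Given fewer, it returns the constant function of a majority label.

Let $\eta\in[2\varepsilon,1]$ be the infimum of $P(c\oplus c')$ over pairs that are far apart. The two constant functions form such a pair. Lemma 5 gives $(1-\eta)^m\le\delta$, and so $m\ge1$. By the definition of $\eta$, every $\eta$-accurate member of $C$ is $2\varepsilon$-accurate.

*Case 1: $\eta\le15/16$.* Here $1-\eta\ge e^{-3\eta}$, so $m\ge\ln(1/\delta)/(3\eta)$. Together with $\log(2/\eta)\le\log(1/\varepsilon)$, this gives $S(\eta)=O(d\log(1/\varepsilon))\cdot m$. Since $S(\eta)\ge S(15/16)$, Lemma 4 shows that $\lceil S(\eta)\rceil$ samples suffice for $A$.

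*Case 2: $\eta>15/16$.* We claim that $4m$ samples suffice. If $4m\ge S(15/16)$, this follows from Lemma 4. Otherwise $A$ takes the majority vote. A constant function far from the target agrees with it with probability at most $1-\eta<1/16$, so at most one constant is far from the target. That constant is returned only if it agrees with at least $2m$ labels, which has probability at most
$$2^{4m}(1-\eta)^{2m}=\big(16(1-\eta)\big)^m(1-\eta)^m<\delta .$$
This proves the second part. ◀

### 3.2 Proof of Theorems 2 and 3

We recall the construction of [8]. Let $c_0=0$. For $i\ge1$, let $c_i(x)=x_i$ if $i\le|x|$, and $c_i(x)=0$ otherwise. Set $C_*=\{c_0,c_1,\dots\}$, and let $C_n=\{c_0,\dots,c_n\}$ be its restriction to $\{0,1\}^n$. Then $\mathrm{VCdim}(C_n)\ge\lfloor\log n\rfloor$: the rows of a $\lfloor\log n\rfloor\times n$ binary matrix in which every possible column occurs form a shattered set.

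Let $p_i=1/\log(i+3)$, so that $1/2=p_1>p_2>\cdots$. For a permutation $\sigma$ of $\{1,\dots,n\}$, let $P_\sigma$ be the product distribution on $\{0,1\}^n$ with $P_\sigma[x_{\sigma(i)}=1]=p_i$. These distributions form $\mathcal P_n$, and $\mathcal P_*=\bigcup_n\mathcal P_n$.

For a finite class $C$, we use the following semi-supervised learner.

> **MAX.** Draw $u=\lceil(8/\varepsilon)\ln(2|C|/\delta)\rceil$ unlabeled samples. Among the consistent members of $C$, return one that contains the most unlabeled samples, counted with multiplicity.

▶ **Lemma 6.** *Let $C$ be finite, let $P$ be any distribution, and call $h\in C$ heavy if $P(h)\ge\varepsilon/4$. If at most $N$ concepts are heavy, where $N\ge1$, then $m^{\mathrm{MAX}}_{C,P}(\varepsilon,\delta)\le\lceil\ln(2N/\delta)/\varepsilon\rceil$.*

**Proof.** Let $m=\lceil\ln(2N/\delta)/\varepsilon\rceil$, let $c$ be the target, and fix $h\in C$ with $P(h\oplus c)\ge\varepsilon$.

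If $h$ is heavy, we use the labels: $h$ is consistent with probability at most $(1-\varepsilon)^m\le\delta/(2N)$.

If $h$ is not heavy, we use the unlabeled samples $z_1,\dots,z_u$. In this case $P(h\setminus c)<\varepsilon/4$, and therefore $P(c\setminus h)>3\varepsilon/4$. Since $c$ is consistent, $h$ can be returned only if $Z=\sum_j(h(z_j)-c(z_j))$ is nonnegative. We have
$$\Pr[Z\ge0]\le\mathbb E[2^Z]=\Big(1+P(h\setminus c)-\tfrac12P(c\setminus h)\Big)^u\le(1-\varepsilon/8)^u\le\frac{\delta}{2|C|}.$$

There are at most $N$ concepts of the first kind and fewer than $|C|$ of the second. The failure probability is thus less than $\delta$. ◀

▶ **Lemma 7.** *Let $(c_t,P_t)_{t\in T}$ be finitely many tasks over a finite domain $X$, let $Q$ be a distribution of full support on $X$, and let $K\ge1$. Assume that*

**(A)** *$P_t(x)\le K\,Q(x)$ for all $t$ and $x$;*

**(B)** *the functions $f_t(x)=(2c_t(x)-1)\,P_t(x)/Q(x)$ are pairwise orthogonal with respect to $Q$.*

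*Let $A$ be fully supervised, $0<\varepsilon<1/2$ and $0<\delta<1$. Let $M\ge1$ be an integer with*
$$(2K)^M\le(1-2\varepsilon)^2(1-\delta)\,|T|.$$
*Then there is a $t\in T$ such that, for every sample size $m<M$, $A$ succeeds on $(c_t,P_t)$ with probability at most $1-\delta$.*

**Proof.** Put $\gamma=1-2\varepsilon$. For $h:X\to\{0,1\}$, let $G(h)$ be the set of $t\in T$ for which $h$ is $\varepsilon$-accurate on $(c_t,P_t)$.

*Step 1: one hypothesis is accurate for few tasks.* We have $\|2h-1\|=1$, and (A) gives $\|f_t\|^2=\mathbb E_{P_t}[P_t/Q]\le K$. For $t\in G(h)$,
$$\langle 2h-1,f_t\rangle=1-2P_t(h\oplus c_t)>\gamma .$$
Sum over $t\in G(h)$, then apply Cauchy–Schwarz and (B):
$$\gamma\,|G(h)|\le\Big\|\sum_{t\in G(h)}f_t\Big\|\le\sqrt{K\,|G(h)|}.$$
Hence $|G(h)|\le K/\gamma^2$ for every $h$.

*Step 2: one sample distribution serves for all tasks.* Let $s_t(m)$ be the success probability of $A$ on task $t$ with $m$ samples. Write $A(\vec x,\vec b)$ for its output on points $\vec x\in X^m$ with labels $\vec b\in\{0,1\}^m$; if it produces no output, read this as $\emptyset$. By (A), $P_t^m\le K^mQ^m$. Moreover, the true label vector is one of the $2^m$ possible ones. Therefore
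$$s_t(m)\le K^m\sum_{\vec b\in\{0,1\}^m}\ \Pr_{\vec x\sim Q^m}\big[t\in G(A(\vec x,\vec b))\big],$$
where the probability includes the random bits of $A$. The random experiment on the right does not depend on $t$. Summing over $t$ and using Step 1, we obtain
$$\sum_{t\in T}s_t(m)\le K^m\sum_{\vec b}\mathbb E\,\big|G(A(\vec x,\vec b))\big|\le\frac{K(2K)^m}{\gamma^2}.$$

Since $2K\ge2$, summing over $0\le m<M$ gives
$$\sum_{t\in T}\sum_{m<M}s_t(m)\le\frac{(2K)^M}{\gamma^2}\le(1-\delta)|T| .$$
Some $t$ therefore has $\sum_{m<M}s_t(m)\le1-\delta$. ◀

It remains to apply the two lemmas to the construction.

**Proof of Theorem 3.** Lemma 6 with $N=|C_n|$ shows that MAX PAC-learns $C_n$ under every distribution. Under $P_\sigma$, the concept $c_0$ is not heavy, and $c_{\sigma(i)}$ is heavy only if $i+3\le2^{4/\varepsilon}$. We may thus take $N=2^{4/\varepsilon}$, which gives (1) because $4\ln2<3$. A learner that knows $P$ can generate the unlabeled samples itself, so the same bound holds for $m_{C_n,P}$.

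For the lower bound, let $T=\{2,\dots,n\}$ and $Q=P_{\mathrm{id}}$. For $t\in T$, take the target $c_t$ and the distribution $P_t=P_\sigma$, where $\sigma$ transposes $1$ and $t$. Write $r_t(1)=p_t$ and $r_t(0)=1-p_t$. Under $Q$, the bit $x_1$ is fair and $x_t$ has law $r_t$. Under $P_t$, these two laws are exchanged. Hence
$$\frac{P_t(x)}{Q(x)}=\frac{r_t(x_1)}{r_t(x_t)}\le\frac1{p_t}\le\log(n+3),\qquad f_t(x)=r_t(x_1)\,\frac{2x_t-1}{r_t(x_t)}.$$
So (A) holds with $K=\log(n+3)$. Averaging $f_t$ over $x_t$ under $Q$, with the other coordinates fixed, gives $r_t(x_1)(1-1)=0$. For $s\in T\setminus\{t\}$, the function $f_s$ does not depend on $x_t$. Thus $\langle f_s,f_t\rangle=0$, which is (B).

Let $M$ be the right-hand side of (2). If $M\le0$, there is nothing to prove. Otherwise Lemma 7 gives a $t$ with $m^A_{C_n,P_t}(\varepsilon,\delta)\ge M$. ◀

**Proof of Theorem 2.** A distribution in $\mathcal P_n$ produces only strings of length $n$, and on these strings $C_*$ coincides with $C_n$. The semi-supervised learner reads $n$ from its first sample and runs MAX for $C_n$, which proves the first part. Conversely, restricting the hypotheses of a fully supervised learner for $C_*$ gives a learner for each $C_n$. The second part follows from (2) as $n\to\infty$. ◀

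## 4 Final Remarks

Lemma 7 also gives a short proof of the logarithmic lower bound of [12]. There, $P_t$ makes $x_t$ a fair bit and gives every other coordinate bias $p<1/2$, for $t=1,\dots,n$. Let $Q$ give all coordinates bias $p$. Then (A) holds with $K=1/(2p)$, and (B) holds because $f_t$ is a mean-zero function of $x_t$ alone. For every $\varepsilon<1/2$ and $\delta<1$, each fully supervised learner therefore needs at least
$$\left\lfloor\frac{\log\big((1-2\varepsilon)^2(1-\delta)n\big)}{\log(1/p)}\right\rfloor$$
labels under one of these distributions.

The number of unlabeled samples in Theorem 2 cannot be bounded independently of $n$. If it could, a fully supervised learner could simulate the semi-supervised one by discarding labels, contradicting the second part of that theorem.

Finally, Theorem 1 cannot hold for all $\delta<1$. Let $C$ be $C_n$ together with the constant one-function, and fix $\varepsilon<1/4$. A learner that knows $P\in\mathcal P_n$ can guess uniformly among the two constants and the literals of mass at least $\varepsilon$. This list has at most $2^{1/\varepsilon}$ members, one of which is $\varepsilon$-accurate. Hence $m_{C,P}(\varepsilon,\delta)=0$ whenever $\delta>1-2^{-1/\varepsilon}$. By (2), for large $n$, every fully supervised learner still needs a positive number of labels to reach accuracy $2\varepsilon$ under some $P\in\mathcal P_n$.
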